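# MONITORING EARLY STOPPING WITHOUT AUDITS: SEQUENTIAL INFERENCE FROM TIES IN EXCHANGEABLE VOTES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stopping a vote early hides its full-budget winner. In general, the resulting disagreement risk can be monitored only by audits that complete some stopped votes. We show that audits can be unnecessary when the votes on each question are exchangeable, however many answers occur and however the questions drift. Suppose a rule treats answers symmetrically, stops only on a unique leader, and can survive to every near-tie. Then a weighted count of the ties seen before stopping is a nonnegative, exactly unbiased estimator of its risk. This gives anytime-valid alarms and risk bounds with no extra samples. For monotone rules based on the two largest counts, a correlation inequality shows that two answers are the worst case for the survival probability in our variance bound. For a standard rule with 40 votes, the estimator has no more variance than the loss revealed by auditing every question. Lower bounds for small violations show where the approach ends. For square-root stopping boundaries, they determine the worst-case delay constant up to logarithms of the budget, uniformly in the number of answers.

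## 1 INTRODUCTION

A language model can answer a question by sampling $N$ responses and returning the most frequent one. Adaptive rules save computation by stopping when one answer is far enough ahead (Aggarwal et al., 2023). The *disagreement risk* is the probability that the early answer differs from the winner of all $N$ votes. It changes when the questions or the model change.

Anonymous (2027) shows that, for general staged computations, stopped records cannot reveal such a change. That paper restores feedback by completing a random fraction $p$ of early stops. It proves that detection delay then scales as $1/p$ for shifts invisible before auditing. Its impossibility example allows the unseen stages to have any law. Repeated samples from one model are more constrained, because their order is uninformative.

Consider two answers, a budget of five votes, and a rule that stops at a lead of two. Disagreement occurs only on AABBB and BBAAA. The fifth vote is drawn on eight sequences, four with each of these two count vectors. Under exchangeability, the risk is therefore exactly one quarter of the completion probability. Every observed loss is zero, yet the risk can be read from the log.

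Open-ended questions have arbitrarily many answers, and any of them can overtake the leader or delay a stop. We show that the identity extends to this setting, with guarantees independent of the number of answers.

**Contributions.** All results assume exchangeable votes within each question and uniform tie-breaking at the full budget.

**(1)** For every symmetric rule that stops on a unique leader and can survive to every near-tie, we construct a nonnegative unbiased risk estimator from ties. It supports alarms and cumulative-risk bounds under arbitrary drift between questions (Theorems 1 and 2).

**(2)** For monotone rules based on the top two counts, we prove a correlation inequality comparing many answers with two (Proposition 1). If fair two-answer votes violate the risk target, one lattice-path probability determines whether audit-free detection is always possible. It also gives the worst-case delay constant up to a polynomial in $N$ (Theorem 3).

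**(3)** For square-root boundaries and targets below $1/2$, we determine that constant up to a power of $\log N$, uniformly over answer sets (Theorem 4).

## 2 RELATED WORK

**Certified early stopping.** Sequential tests can certify the mode for one question (Jain et al., 2022; Cordero-Encinar & Duncan, 2025). Chen et al. (2026) control disagreement with the full vote given true switching probabilities. Qiu et al. (2026) study monotone top-two rules like those of §4.3. We take the rule as given and infer its actual risk from its own records.

**Sequential risk monitoring.** The risk targets, alarm criterion and stopped-drift argument are those of Anonymous (2027), the closest work. Its guarantees require a positive audit floor. Our betting processes are standard (Ville, 1939; Waudby-Smith & Ramdas, 2024), and only their input is new.

**Estimation from stopped samples.** Unbiased estimation by counting paths is due to Girshick et al. (1946). DeGroot (1959) develops the binomial theory, and Bibbona & Rubba (2011) study multinomial plans. For two answers, the existence of some unbiased estimator belongs to this classical theory. Lee & Valiant (2021) use stopped walks to estimate mixtures of coins separated from fairness. Gui et al. (2026) estimate plurality accuracy from fixed pools. Our contribution is a nonnegative estimator with variance guarantees for unrestricted answer sets. The exponent in §4.4 is Breiman's (1967), and the special role of boundary width one goes back to Blackwell & Freedman (1964). Our lower bounds combine the methods of Bhattacharyya (1946) and Wald (1945).

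## 3 PROBLEM SETUP AND AVAILABLE FEEDBACK

**Setup.** A subject has exchangeable votes $X_1,\dots,X_N$ in a countable set of at least two answers, with $N\ge2$. This includes independent sampling from a question-specific distribution. Write $C_n$ for the count vector after $n$ votes and $\Lambda_n$ for its set of leaders.

A rule draws $T\le N$ votes and may be randomised. We assume throughout that relabelling the answers leaves its stopping probabilities unchanged. It stops before $N$ only on a unique leader $Y$, which it returns. The reference is a uniformly chosen member of $\Lambda_N$, and

$$L=\mathbf 1\{T<N,\ Y\ne\text{reference}\}.$$

Only $X_1,\dots,X_T$ are recorded.

**Risk targets and scope.** Let $\mathcal F_{i-1}$ be the history before subject $i$. Given this history, the subject's votes may have any exchangeable law. Put

$$R_i=\mathbb E[L_i\mid\mathcal F_{i-1}],\qquad \bar R_t=\frac1t\sum_{i\le t}R_i,$$

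and fix a target $\alpha\in(0,1)$. A *level-$\delta$ alarm* is a stopping time $\tau$ of the records with $\Pr(\tau<\infty)\le\delta$ whenever all $R_i\le\alpha$.

The *delay constant* $V^\star$ is the infimum of the numbers $V$ with the following property. For each $\Delta>0$ and $\delta\le1/2$, some level-$\delta$ alarm satisfies

$$\mathbb E\tau\le V\log(1/\delta)/\Delta^2$$

on every i.i.d. stream of risk at least $\alpha+\Delta$. For comparison, uniform audits at rate $p$ achieve a constant of order $1/p$.

**Survival.** For a count vector $c$ with total $|c|<N$, let $Q_c$ order its votes uniformly at random. Define

$$u(c)=Q_c(T>|c|),\qquad q_j(c)=Q_c(T\le|c|,\ Y=j),\qquad q^*(c)=\max_jq_j(c).$$

These quantities depend only on the rule. A *near-tie* is a vector whose two largest counts differ by at most one. The rule's *survival probability* is

$$s=\min\{u(c):c\text{ is a near-tie},\ 1\le|c|<N\}.$$

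## 4 AUDIT-FREE MONITORING

### 4.1 Risk estimation from ties

Call vote $n$ *equalising* if $X_n\in\Lambda_n$ and $|\Lambda_n|\ge2$. The preceding count vector is then a near-tie. When $s>0$, define the observable quantity

$$Z=\sum_{\substack{n\le T\\ n\text{ equalising}}}\frac{q^*(C_{n-1})-q_{X_n}(C_{n-1})}{|\Lambda_n|\,u(C_{n-1})}.\tag{1}$$

**Theorem 1 (Tie identity).** *If $s>0$, then under every exchangeable law,*

$$Z\ge0,\qquad \mathbb EZ=\mathbb EL,\qquad \mathbb EZ^2\le\frac{2(1-s)}s\,\mathbb EL.$$

Thus no change in risk leaves the law of the records unchanged. Inverse-propensity weighting with audits at rate $p$ has second moment $\mathbb EL/p$. The records alone do at least as well with

$$p=\min\Big\{1,\frac{s}{2(1-s)}\Big\}.\tag{2}$$

### 4.2 Alarms and cumulative risk

Fix a design risk $r=\alpha+\Delta\le1$ and restart weights $w_v>0$ with $\sum_vw_v\le1$. Set $\eta=p\Delta/(2r)$ and

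$$M_t=\sum_vw_v\prod_{v\le i\le t}\big[1+\eta(Z_i-\alpha)\big],\qquad \tau=\inf\{t:M_t\ge1/\delta\}.$$

**Theorem 2 (Monitoring under drift).** *Suppose $s>0$, and take $p$ from (2).*

*(i) The alarm $\tau$ has level $\delta$.*

*(ii) If $v$ is a restart and $R_i\ge r$ whenever $v\le i\le\tau$, then*

$$\mathbb E(\tau-v+1)^+\le\frac{4r\,[\log(1/(\delta w_v))+1/4]}{p\Delta^2}.$$

*(iii) For fixed $\lambda\in(0,1)$, with probability at least $1-\delta$, for all $t$,*

$$\bar R_t\le\frac1{(1-\lambda)t}\Big(\sum_{i\le t}Z_i+\frac{\log(1/\delta)}{2\lambda p}\Big).$$

### 4.3 Survival and detection delay

Write $a\ge b$ for the two largest counts. A *threshold rule* stops once $a\ge h(b)$, where $h$ is nondecreasing, takes integer or infinite values, and satisfies $h(b)\ge b+1$. Vectors with $a\ge h(b)$ are *stopping states*.

An extra answer can cause a stop by taking the lead, or prevent one by becoming runner-up. The next result controls the net effect. Ignoring the budget, define:

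- $u_l(c)$, the probability that a random ordering of $c$ visits no stopping state with $b<l$;
- $f_l(a,b)$, the probability that a random ordering of the *two-answer* vector $(a,b)$ visits no stopping state with at least $2l$ votes.

**Proposition 1 (Correlation inequality).** *Suppose $h(b)\ge b+2$ for all $b$. For every $l\ge0$ and every count vector $c$ with top counts $(a,b)$,*

$$u(c)\ge f_l(a,b)\,u_l(c).$$

At $l=0$, this says that adding answers below the top two never reduces survival. Let $m=\lfloor N/2\rfloor$ and $s_N=f_0(m,m)$. This is the probability that a random ordering of an $m$–$m$ tie never triggers the rule.

**Theorem 3 (Threshold rules).** *For every threshold rule and answer set, $s=s_N$. Suppose also that the risk under independent fair two-answer votes exceeds $\alpha$.*

*(i) If $s_N>0$, then, for a constant $c_\alpha>0$ depending only on $\alpha$,*

$$\frac{c_\alpha}{N^5s_N}\le V^\star\le\frac{12}{s_N}.$$

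*(ii) If $s_N=0$, there are two i.i.d. streams with identically distributed records, one of risk $\alpha$ and one of greater risk.*

### 4.4 Square-root boundaries

A *square-root rule* of width $z>0$ is a threshold rule with $h(b)\ge b+2$ and

$$h(b)=b+z\sqrt{2b}+O(1).$$

Let $\kappa>0$ be the principal eigenvalue defined by

$$\varphi''(y)-y\varphi'(y)+2\kappa\varphi(y)=0,\qquad \varphi>0\text{ on }(-z,z),\qquad\varphi(\pm z)=0.\tag{3}$$

It decreases strictly with $z$. At $z=1$ it equals one, with $\varphi(y)=1-y^2$.

**Theorem 4 (Square-root rules with unrestricted answers).** *Fix $\alpha<1/2$ and a square-root rule. There are constants $C,N_0$, depending only on $\alpha$ and $h$, such that for every $N\ge N_0$ and every answer set,*

$$C^{-1}N^{(\kappa-1)^+}\le V^\star\le C\,N^{(\kappa-1)^+}\log^6N.$$

*The upper bound is attained by betting on the estimator (1).*

Here $s_N$ has order $N^{-\kappa}$, so this improves on Theorem 3 by a power of $N$. The gain comes from applying Proposition 1 at every scale $l$.

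## 5 EXAMPLES

**The Beta rule.** The Beta criterion of Aggarwal et al. (2023) stops when $\mathrm{Beta}(a+1,b+1)$ gives enough mass to $(1/2,1]$. At confidence $\gamma>3/4$ it never stops at a lead of one. By the Berry–Esseen theorem, it is a square-root rule with $z=\Phi^{-1}(\gamma)$. At $\gamma=0.95$, its delay constant is therefore polylogarithmic in $N$.

For $\gamma=0.95$ and $N=40$, the relevant thresholds are below. The last row counts lattice paths that first meet one fixed answer's boundary at $(h(b),b)$, and follows from Pascal's recursion.

| $b$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $h(b)$ | 4 | 6 | 8 | 9 | 11 | 12 | 14 | 15 | 17 | 18 | 19 |
| $n_b$ | 1 | 4 | 18 | 88 | 367 | 1817 | 7775 | 39399 | 172674 | 891554 | 3980738 |

A random 20–20 ordering meets that boundary with probability

$$\sum_bn_b\binom{40-h(b)-b}{20-b}\Big/\binom{40}{20}\in(0.119,0.120).$$

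A union bound over the two answers gives $s>0.76$. Hence $\mathbb EZ^2\le0.64\,\mathbb EL$, and $\operatorname{Var}Z\le\operatorname{Var}L$ for every exchangeable law on any answer set. The target $0.05$ is not automatic for this rule, since the 20–20 ordering has risk $(1-s)/2>0.059$.

**A fixed lead.** Stopping at a lead of two gives $s_N=2^m/\binom{2m}m$. The risk is identified, but for $\alpha<1/2$ the delay constant is $2^{N/2+O(\log N)}$. For this rule, audits at a fixed rate improve the constant exponentially.

## 6 DISCUSSION

Under exchangeability, the need for audits depends on how the stopping rule treats close votes. A rule that often follows them to a tie already collects the information needed to monitor it.

**Guarantee scope.** Changes of task, model, temperature or token cap preserve exchangeability when responses are sampled independently. The duplicated-sample and misrouting bugs of Anonymous (2027) do not. Those bugs, and faults in delivering the output, require audits or integrity checks. That paper's own language-model rule uses a Monte Carlo score and first-occurrence tie-breaking, so it falls outside our setup as stated. Audits also correct individual outputs, which our monitor does not do.

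**Limitations.** The lower bounds use violations that are sufficiently small given the rule and $N$. Large violations may be easier to detect. We have not optimised the factors $N^5$ and $\log^6N$. The weights can be computed by recursion over sorted count vectors, of which there are $e^{O(\sqrt N)}$. We report no experiments.

## A PROOFS

### A.1 The estimator and its monitors

**Lemma 1 (Reflection).** *If $c_i\ge c_j$ and $n=|c|$, then*

$$q_i(c)-q_j(c)=Q_c(T\le n,\ Y=i,\ i\text{ is strictly ahead of }j\text{ at times }T,\dots,n).$$

*In particular, $q_i(c)=q^*(c)$ for every leader $i$.*

*Proof.* Fix $t$, and consider orderings in which $i$ and $j$ have equal counts at some time in $[t,n]$. Exchange their labels up to the first such time. This involution preserves $c$. By symmetry of the rule, it exchanges the probabilities of $\{T=t,Y=i\}$ and $\{T=t,Y=j\}$. Every ordering that can stop at $t$ on $j$ has such a time, because $c_i\ge c_j$. Subtract and sum over $t$. □

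**Proof of Theorem 1.** Set $D_0=0$ and

$$D_n=\mathbf 1\{T\le n,\ T<N\}\Big(1-\frac{\mathbf 1\{Y\in\Lambda_n\}}{|\Lambda_n|}\Big).$$

Then $\mathbb ED_N=\mathbb EL$, and $D_n=0$ on $\{T\ge n\}$. The fields $\mathcal G_n=\sigma(C_{n-1},X_n,\dots,X_N)$ decrease in $n$. Given $\mathcal G_n$, the first $n-1$ votes have law $Q_c$ with $c=C_{n-1}$. Thus, for $n\ge2$,

$$\mathbb E[D_n-D_{n-1}\mid\mathcal G_n]=q^*(c)-\frac1{|\Lambda_n|}\sum_{j\in\Lambda_n}q_j(c).$$

If vote $n$ is not equalising, then $\Lambda_n\subseteq\Lambda_{n-1}$ and this vanishes by Lemma 1. Otherwise $\Lambda_n=\Lambda_{n-1}\cup\{X_n\}$, and it equals $(q^*(c)-q_{X_n}(c))/|\Lambda_n|$.

Write $Z=\sum_n\zeta_n$ with $\zeta_n=\omega_n\mathbf 1\{T\ge n\}$, where $\omega_n\ge0$ is the weight in (1), or zero for a non-equalising vote. This weight is $\mathcal G_n$-measurable, and $\Pr(T\ge n\mid\mathcal G_n)=u(C_{n-1})$. So $\zeta_n$ and $D_n-D_{n-1}$ have the same conditional mean. The tower property gives

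$$\mathbb E[\zeta_1+\dots+\zeta_n\mid\mathcal G_n]=\mathbb E[D_n\mid\mathcal G_n]\le1-u(C_{n-1}).$$

Taking $n=N$ proves unbiasedness. Finally, $Z^2\le2\sum_n\omega_n(\zeta_1+\dots+\zeta_n)$, and $u(C_{n-1})\ge s$ whenever $\omega_n>0$. Hence

$$\mathbb EZ^2\le2\sum_n\mathbb E\big[\omega_n(1-u(C_{n-1}))\big]\le\frac{2(1-s)}s\sum_n\mathbb E\big[\omega_nu(C_{n-1})\big]=\frac{2(1-s)}s\,\mathbb EL.\quad\square$$

**Proof of Theorem 2.** Write $\mathbb E_{i-1}$ for expectation given $\mathcal F_{i-1}$. Theorem 1 gives $\mathbb E_{i-1}Z_i=R_i$ and $\mathbb E_{i-1}Z_i^2\le R_i/p$.

(i) Put $x_i=\eta(Z_i-\alpha)\ge-1/2$. Under the null, $M_t$ is a nonnegative supermartingale starting at most at one. Ville's inequality applies.

(ii) We have $x_i-x_i^2\le\min\{1/4,\log(1+x_i)\}$. When $R_i\ge r$,

$$\mathbb E_{i-1}[x_i-x_i^2]\ge\eta(R_i-\alpha)-\eta^2R_i/p\ge p\Delta^2/(4r).$$

The last step uses that the middle expression increases in $R_i$. Partial sums of $x_i-x_i^2$ from time $v$ stay below $\log(1/(\delta w_v))+1/4$ up to and including the alarm. Optional stopping at bounded times and monotone convergence give the claim. This argument uses $\mathbb E_{i-1}Z_i^2\le R_i/p$ only when $R_i\ge r$.

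(iii) With $\theta=2\lambda p$, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathbb E_{i-1}e^{-\theta Z_i}\le e^{-\theta(1-\lambda)R_i}$. Apply Ville's inequality to $\exp\{\theta\sum_{i\le t}((1-\lambda)R_i-Z_i)\}$. □

### A.2 From many answers to two

Read a random ordering backwards, deleting one uniformly chosen vote at a time. For a threshold rule without a budget, $u(0)=1$ and $u=0$ on stopping states. Elsewhere $u=U$, where

$$U(c)=\frac1{|c|}\sum_vc_v\,u(c-e_v)$$

and $e_v$ denotes one vote for answer $v$. Terms with a zero coefficient are omitted.

**Lemma 2 (Deleting from the top).** *Suppose $h(b)\ge b+2$ for all $b$. Call $I$ a top set of $c$ if every count in $I$ is at least every count outside it. For a top set $I$ and $j\notin I$ with $c_j\ge1$,*

$$F(c,I,j):=\sum_{i\in I}c_i\,[u(c-e_i)-u(c-e_j)]\ge0.$$

*Proof.* Induct on $n=|c|$. The claim is trivial for empty $I$, so assume $I\ne\emptyset$, which forces $n\ge2$.

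Let $\mu=\min_{i\in I}c_i$, $I^+=\{i:c_i>\mu\}$ and $I^0=\{i:c_i\ge\mu\}$. If $c_j=\mu$, symmetry gives $F(c,I,j)=F(c,I^+,j)$. Otherwise $F(c,I,j)$ is a convex combination of $F(c,I^+,j)$ and $F(c,I^0,j)$. We may therefore assume that the counts in $I$ strictly exceed those outside. Then $I$ remains a top set after any single deletion.

For $i\in I$, cancelling one common term gives

$$(n-1)[U(c-e_i)-U(c-e_j)]=\sum_v(c_v-\mathbf 1_{v=i}-\mathbf 1_{v=j})\,[u(c-e_v-e_i)-u(c-e_v-e_j)].$$

Also $c_i(c_v-\mathbf 1_{v=i}-\mathbf 1_{v=j})=(c_v-\mathbf 1_{v=j})(c_i-\mathbf 1_{v=i})$. Hence

$$(n-1)\sum_{i\in I}c_i[U(c-e_i)-U(c-e_j)]=\sum_v(c_v-\mathbf 1_{v=j})\,F(c-e_v,I,j).\tag{4}$$

Every term on the right is nonnegative by induction.

If $c-e_j$ is a stopping state, the claim is immediate. If neither it nor any $c-e_i$ with $i\in I$ is a stopping state, the claim follows from (4).

In the remaining case, some $c-e_i$ stops and $c-e_j$ does not. Monotonicity of $h$ excludes $|I|=1$. Thus $c$ and $c-e_j$ have the same top two counts, and $c$ does not stop. A deletion can then create a stopping state only if it comes from a unique runner-up behind a unique leader. Label the leader 1 and the runner-up 2. Both belong to $I$.

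Every deletion from $c-e_2$, except one from answer 1, leaves a stopping state. Therefore

$$(n-1)U(c-e_2)=c_1u(c-e_1-e_2)=F(c-e_2,I,j).$$

Subtract $c_2$ times this identity from (4). The left side becomes $(n-1)F(c,I,j)$, and the right side loses only its $v=2$ term. □

**Proof of Proposition 1.** First, for a fixed total, $f_l$ is nonincreasing in the gap $a-b$. To see this, run two deletion chains independently until their gaps meet, and together afterwards. The gaps have equal parity and move by one, so they cannot cross. The smaller gap is a stopping state only if the larger is.

Now induct on $|c|$, the case $c=0$ being trivial. At a stopping state, either $b<l$ and $u_l(c)=0$, or $a+b\ge2l$ and $f_l(a,b)=0$. At any other state, write $f=f_l(a,b)$, and let $f^{(v)}$ be $f_l$ at the top counts of $c-e_v$. By the recursions for $u$ and $u_l$, it suffices to prove

$$\sum_vc_v\,(f^{(v)}-f)\,u_l(c-e_v)\ge0.\tag{5}$$

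If $a=b$, all terms vanish, because $f_l(a,a)=f_l(a,a-1)$.

If $a>b$, label the leader 1. The recursion

$$(a+b)f=af_l(a-1,b)+bf_l(a,b-1)$$

and monotonicity give $f^{(1)}\ge f$. When $b=0$ or the runner-up count is shared, all other terms of (5) vanish. Otherwise label the runner-up 2. The sum is then

$$a\,(f^{(1)}-f)\,[u_l(c-e_1)-u_l(c-e_2)].$$

This is nonnegative by Lemma 2 with $I=\{1\}$, applied to the rule whose threshold is $h(b)$ for $b<l$ and infinite thereafter. □

### A.3 Lower bounds

For two answers, code the votes as $\pm1$ with partial sums $S_n$. In §A.3 and Lemma 4, $T$ denotes the stopping time without a budget, so a record has length $T\wedge N$. Let $P_x$ draw independent votes with mean $\pm\sqrt x$, choosing the sign fairly once per subject. Thus $P_0$ is the fair walk.

Write $g_n(y)=P_0(S_n=y)$ and $g_n^*=\max_yg_n(y)$. We use these standard facts (Feller, 1968):

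- $g_n^*$ is nonincreasing and has order $(n+1)^{-1/2}$. For fixed $C$, so does $g_n(y)$ at attainable $|y|\le C\sqrt n$.
- The walk first reaches $y>0$ at time $n$ with probability $(y/n)g_n(y)$.
- An excursion has length $2n$ with probability $O(n^{-3/2})$, and reaches absolute height $y\in\mathbb N$ with probability $1/y$.

Let $\sigma$ be the first zero after $T$, and put $\pi_k=P_0(\sigma=2k)$. Disagreement requires $\sigma\le N$. Flipping all votes up to $\sigma$ reverses $Y$ and preserves the final counts. The risk under $P_x$ is therefore

$$R(x)=\tfrac12P_x(\sigma\le N)=\tfrac12\sum_{k\le m}\pi_k(1-x)^k.$$

For a record with counts $(a,b)$, let $K_J$ be the coefficient of $t^{2J}$ in $(1+t)^a(1-t)^b$. Its likelihood ratio under $P_x$ against $P_0$ is $\sum_{J\le m}K_Jx^J$.

**Lemma 3.** *Suppose $R(0)>\alpha$, $1\le J\le m$, and $\Gamma_J:=\frac12\sum_{k\le m}\pi_k\binom kJ>0$. Then*

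$$V^\star\ge\alpha\Gamma_J^2/\mathbb E_0K_J^2.$$

*If the denominator is zero, some stream of risk above $\alpha$ has the same record law as a stream of risk $\alpha$.*

*Proof.* By Vandermonde inversion, there is a signed measure $\nu$ on $m+1$ points of $[0,1]$ with $\int x^i\,d\nu=(-1)^J\mathbf 1_{i=J}$ for $0\le i\le m$. It has total mass zero, and $\int R\,d\nu=\Gamma_J$.

Since $R(1)=0$ and $\alpha<R(0)\le1/2$, there is a mixing law $\mu_0$ of risk $\alpha$ that charges all these points and gives mass at least $\alpha$ to zero. For small $\Delta$, the measure $\mu_1=\mu_0+\Delta\nu/\Gamma_J$ is a probability law of risk $\alpha+\Delta$.

The record density under $\mu_0$, relative to $P_0$, is at least $\alpha$. The divergences of the record law under $\mu_1$ from that under $\mu_0$ thus satisfy

$$\mathrm{KL}\le\chi^2\le\frac{\Delta^2\,\mathbb E_0K_J^2}{\alpha\Gamma_J^2}.$$

For a level-$\delta$ alarm with finite mean under $\mu_1$, Wald's identity and data processing give $\mathbb E_{\mu_1}[\tau]\cdot\mathrm{KL}\ge\log(1/\delta)$. □

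**Proof of Theorem 3.** If $h(b)=b+1$ for some $b<m$, every two-answer sequence stops by time $2b+1$. Then $s=s_N=0$.

Otherwise set $h(b)=\infty$ for $b\ge m$, which changes no early stop. Proposition 1 now applies. A near-tie has top counts $(k,k)$ or $(k,k-1)$ with $k\le m$, so it survives with probability at least $f_0(k,k)>0$. Gap monotonicity gives $f_0(k+1,k+1)=f_0(k+1,k)\le f_0(k,k)$. Hence $s\ge s_N$, with equality at $(m,m-1)$.

For the upper bound, use Theorem 2 with a single start, $p\ge s/2$ and $\delta\le1/2$.

For the lower bound, take $J=m$. Then $|K_m|\le N$, and $K_m=0$ unless $T\ge2m$. Gap monotonicity gives $P_0(T\ge2m)\le s_N$, so $\mathbb E_0K_m^2\le N^2s_N$.

It remains to bound $\Gamma_m=\pi_m/2$. Given a stop at height $y$ with $d=2m-T>0$, the probability of returning by time $2m$ is at most $e^{-y^2/(2d)}$, and is zero if $y>d$. Since $P_0(\sigma\le2m)>2\alpha$, with probability at least $\alpha$ the stop satisfies

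$$1\le y\le\min\{d,\sqrt{2d\log(1/\alpha)}\}.$$

The first-passage formula then gives $\pi_m\ge c'_\alpha N^{-3/2}$. Lemma 3 proves both (i) and (ii). □

### A.4 Square-root rules

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $h$ and $\alpha$. Two-answer votes stop when $|S_n|\ge z\sqrt n+O(1)$. The first assertion below is Breiman's estimate, proved here to cover the $O(1)$ perturbation.

**Lemma 4.** *$G_n:=P_0(T>n)\asymp n^{-\kappa}$, and $f_l(k,k)\gtrsim((l+1)/k)^\kappa$ for $0\le l\le k$, $k\ge1$.*

*Proof.* The function $y\mapsto P_0(T>n,S_n=y)$ is symmetric and unimodal on its parity class, since averaging neighbours and symmetric truncation preserve these properties. So, for large $n$, a fixed fraction of $G_n>0$ lies on $|y|\le z\sqrt n/2$. Also $P_0(T>2k,S_{2k}=0)\gtrsim G_{2k}/\sqrt k$.

Put $H(n,y)=n^\kappa\varphi(y/\sqrt n)$ and $A_n=\mathbb E_0[H(n,S_n);T>n]$. On survival, $\varphi(S_n/\sqrt n)\ge-O(n^{-1/2})$. Thus $A_n\asymp n^\kappa G_n$ for large $n$.

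By (3), $\partial_nH+\frac12\partial_y^2H=0$. Taylor expansion bounds the one-step drift before stopping by $O(n^{\kappa-2})$. At the stop, $|H(T,S_T)|\lesssim T^{\kappa-1/2}$. Optional stopping gives

$$|A_{2n}-A_n|\lesssim n^{\kappa-1/2}G_n\lesssim n^{-1/2}A_n.$$

So $A_n$ has a positive limit along powers of two, and monotonicity of $G_n$ gives the first claim. It follows that $f_0(k,k)\gtrsim k^{-\kappa}$.

For $l\ge1$ and any non-stopping position $y$,

$$P_0(T\ge2l,\ S_{2l}=y)\le G_l\,g_l^*\lesssim l^{-\kappa}g_{2l}(y),$$

provided $y$ is attainable. Multiply by the probability of surviving from $y$ to a zero at time $2k$, and sum over $y$. This gives $f_0(k,k)\lesssim l^{-\kappa}f_l(k,k)$. □

**Lemma 5 (Size of the weights).** *Suppose vote $n$ equalises at top count $k$, and put $c=C_{n-1}$. Then*

$$q^*(c)-q_{X_n}(c)\lesssim W\sqrt{u(c)/k},\qquad W=N^{(\kappa-1)^+/2}\log N.$$

*Proof.* Label $X_n$ as 2 and another leader as 1. Let $Q$ order $C_n$ uniformly, conditional on the last vote being 1 or 2. Under $Q$, the votes for this pair form a uniform $\pm1$ bridge of length $2k$. The bridge is independent of the *environment*, which consists of their positions and all other votes.

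By Lemma 1 and symmetry, the left side equals $Q(E)$. Here $E$ is the event that the rule stops before $n$ on 1 or 2, and their counts then differ until time $n$.

Let $2j$ be the bridge's last zero before $2k$. On $E$, the second-largest count at the stop is at least $j$. The final excursion therefore has height at least $\gamma_0\sqrt{j+1}$, for a constant $\gamma_0>0$. Let $H_j$ be the event specifying this last zero and this minimum height. Let $B_l$ be the event that no stopping state with $b<l$ occurs. Then $Q(B_l)=u_l(c)$ and

$$E\subseteq\bigcup_{j<k}\big(H_j\cap B_{\lfloor j/2\rfloor}\big).$$

We claim that $Q(B_l\mid H_j)\lesssim Q(B_l)$ for $l=\lfloor j/2\rfloor$. Given $H_j$, the first $2j$ steps form a uniform bridge. The event $B_l$ is determined by the environment and the bridge up to the first step $t$ at which both answers have at least $l$ votes. On $H_j$ we have $t\le3j/2$. For such an initial path ending at $y$, the ratio of its conditional to its unconditional probability is

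$$\frac{g_{2j-t}(y)}{g_{2j}(0)}\cdot\frac{g_{2k}(0)}{g_{2k-t}(y)}\le\frac{g^*_{2j-t}}{g_{2j}(0)}\cdot\frac{g_{2k}(0)}{g^*_{2k-t}}\lesssim1.$$

The first inequality holds because $g_d(y+2)/g_d(y)=(d-y)/(d+y+2)$ increases in $d$ for $0\le y\le d$. This proves the claim.

Next, $Q(H_j)$ is $g_{2j}(0)/g_{2k}(0)$ times the probability that a fair excursion has length $2k-2j$ and the required height. Hence $Q(H_j)\lesssim1/(k\sqrt{j+1})$ for $j\le k/2$, while $\sum_{j>k/2}Q(H_j)\lesssim k^{-1/2}$. Grouping the indices by $D\le j+1<2D$, with $D\le k$ a power of two, gives

$$Q(E)\lesssim\sum_D\frac{\sqrt D}k\,u_{\lfloor D/4\rfloor}(c).$$

The top counts of $c$ are $(k,k)$ or $(k,k-1)$. Proposition 1 and Lemma 4 give

$$u_{\lfloor D/4\rfloor}(c)\le\sqrt{u_{\lfloor D/4\rfloor}(c)}\lesssim\sqrt{u(c)}\,(k/D)^{\kappa/2}.$$

Thus $Q(E)\lesssim\sqrt{u(c)/k}\sum_D(k/D)^{(\kappa-1)/2}\lesssim W\sqrt{u(c)/k}$. □

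Let $k_n$ be the largest count of $C_n$. Along the full vote sequence, define

$$\xi_n=\frac{\mathbf 1\{n\text{ equalising}\}}{|\Lambda_n|\sqrt{k_n}},\qquad \Xi_n=\sum_{j\le n}\xi_j.$$

**Lemma 6 (Number of ties).** *There is $B\lesssim\log^{3/2}N$ such that $\mathbb E[\Xi_n^d\mid\mathcal G_n]\le d!\,B^d$ for all $n\le N$ and integers $d\ge1$.*

*Proof.* Let $I_j=\mathbf 1\{|\Lambda_j|\ge2\}$. Deleting a uniform vote gives, for $j\ge2$,

$$\mathbb E[\xi_j\mid C_j]=\frac{I_j\sqrt{k_j}}j,\qquad \mathbb E\Big[\frac{k_{j-1}}{j-1}-\frac{k_j}j\,\Big|\,C_j\Big]=\frac{I_jk_j}{j(j-1)}.$$

Condition on $C_M$ with $M\ge2$ and top count $k$, and let $M'=\lceil M/2\rceil$. Each count in $C_{M'}$ is hypergeometric. By Hoeffding (1963), it is sub-Gaussian with variance proxy $k/4$. At most $N$ answers are present, so

$$\mathbb Ek_{M'}\le kM'/M+\sqrt{k\log N/2},\qquad\Pr(k_{M'}<k/4)\le e^{-k/8}.$$

Telescoping yields $\mathbb E\sum_{M'<j\le M}I_jk_j/j\le\sqrt{2k\log N}$. Within this block,

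$$\sqrt{k_j}\le2k_j/\sqrt k+\sqrt k\,\mathbf 1\{k_{M'}<k/4\}.$$

The block therefore contributes $O(\sqrt{\log N})$ to the mean of $\Xi$. There are $O(\log N)$ blocks below $n-1$, and $\xi_n\le1$. This proves the case $d=1$.

Higher moments follow by the induction of Khas'minskii (1959). Use $\Xi_n^d\le d\sum_{j\le n}\xi_j\Xi_j^{d-1}$, and condition the $j$th term on $\mathcal G_j$, with respect to which $\xi_j$ is measurable. □

**Proof of Theorem 4.** *Upper bound.* Lemma 5 and Cauchy–Schwarz give

$$Z^2\lesssim W^2\,\Xi_N\sum_n\frac{\xi_n\mathbf 1\{T\ge n\}}{u(C_{n-1})}.\tag{6}$$

By Lemma 6, $\mathbb E[e^{\Xi_n/(2B)}\mid\mathcal G_n]\le2$. At an equalising vote, Jensen's inequality therefore gives

$$\mathbb E[\Xi_n\mid\mathcal G_n,\ T\ge n]\le2B\log(2/s).$$

Both $\xi_n$ and $\Xi_N-\Xi_n$ are $\mathcal G_n$-measurable. Conditioning the $n$th term of (6) on $\mathcal G_n$ yields

$$\mathbb EZ^2\lesssim W^2\big(2B\log(2/s)\,\mathbb E\Xi_N+\mathbb E\Xi_N^2\big)\lesssim N^{(\kappa-1)^+}\log^6N,$$

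because $s=s_N\gtrsim N^{-\kappa}$. Call this uniform bound $V\ge1$. Whenever $R_i\ge\alpha$, we have $\mathbb E_{i-1}Z_i^2\le R_i/p$ with $p=\alpha/V$. The proof of Theorem 2(i)–(ii), with this $p$, gives $V^\star\lesssim V$.

*Lower bound.* Under $P_0$ both $T$ and $\sigma$ are finite, so $R(0)\to1/2$ as $N\to\infty$. Mix $P_0$ with the unanimous law $P_1$, giving $P_0$ weight $\alpha/R(0)$. For large $N$ this weight is bounded away from zero and one. Raising it by $\Delta/R(0)$ raises the risk by $\Delta$ at divergence $O(\Delta^2)$. Hence $V^\star\gtrsim1$.

Now fix an integer $J>\kappa/2$. The first-passage argument in the proof of Theorem 3 gives $\pi_k\gtrsim k^{-3/2}$ for all large $k$. So $\Gamma_J\gtrsim N^{J-1/2}$.

Since $(1+t)^a(1-t)^b=(1-t^2)^b(1+t)^{a-b}$,

$$|K_J|\le\big(b+(a-b)^2\big)^J\lesssim(T\wedge N)^J.$$

Lemma 4 gives $\mathbb E_0K_J^2\lesssim N^{2J-\kappa}$, and Lemma 3 gives $V^\star\gtrsim N^{\kappa-1}$. □
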